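\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\sm}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the High-dimensional CLT\\ for $m$-dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Berry--Esseen bounds over hyper-rectangles that Bong, Kuchibhotla and Rinaldo obtained for sums of $m$-dependent random vectors with non-degenerate covariances. A single inequality yields both their third-moment and their fourth-moment theorem, with smaller powers of the logarithm of the dimension and under weaker assumptions. The dependence is handled by cutting the sequence where it is first small. This replaces the dual induction and leaves one Gaussian interpolation with a third-order remainder. The only result quoted without proof is Nazarov's inequality.
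\end{abstract}

\section{Introduction}

The Gaussian approximation to a sum of $n$ random vectors in $\R^p$ can stay accurate when $p$ is much larger than $n$, provided that the error is measured on hyper-rectangles \citep{CCK13,CCK17}. For independent summands with non-degenerate covariances, the error is of order $n^{-1/2}$ up to logarithmic factors. \citet{BKR}, henceforth BKR, extended this rate to $m$-dependent summands with only three moments.

Let $\mu$ be the largest difference between the probabilities that the sum and its Gaussian counterpart assign to a hyper-rectangle. The main theorem of BKR, their Theorem~2.1, states that for $m=1$ and $q\ge3$,
\begin{equation}\label{eq:bkr3}
\mu\le \frac{C\log(en)}{\sm}\sqrt{\frac{\log(pn)}{n}}
\left[\frac{\bar L_3}{\us^2}\log^2(ep)+\Big(\frac{\bar\nu_q}{\us^2}\Big)^{1/(q-2)}(\log(ep))^{\max\{2/(q-2),1\}}\right].
\end{equation}
Here $\bar L_q$ and $\bar\nu_q$ are average moments of the coordinates and of the maximum norm, and $\sm^2$ and $\us^2$ are lower bounds on variances and eigenvalues; see Section~\ref{sec:setting}. For $q\ge4$, their Theorem~2.2 replaces the bracket by
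\begin{equation}\label{eq:bkr4}
\frac{\bar L_3}{\us^2}\log^{3/2}(ep)+\frac{\bar L_4^{1/2}}{\us}\log(ep)+\Big(\frac{\bar\nu_q}{\us^2}\Big)^{1/(q-2)}\log(ep).
\end{equation}
The proofs use nested Lindeberg replacements, with derivatives up to order six in the case of \eqref{eq:bkr4}. They also use averaging over rotations of the indices and a simultaneous induction on Berry--Esseen and anti-concentration bounds.

In this paper we show, by a much shorter argument, that for $m=1$ and every $q\ge3$,
\begin{equation}\label{eq:ours}
\mu\le \frac{C\log^{3/2}(ep)}{\sm\sqrt n}
\left[\frac{\bar L_3\log(en)}{\us^2}+\Big(\frac{\bar\nu_q\log(en)}{\us^2}\Big)^{1/(q-2)}\right].
\end{equation}
We note the following.
\begin{itemize}
\item The bound \eqref{eq:ours} implies both theorems of BKR. The constant is universal; in particular it does not depend on $q$.
\item We need neither their bound on conditional covariances nor their condition relating $\sm$ to $\us$.
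\item Blocking gives the bound for general $m$, with the same powers of $m$ as in BKR.
\end{itemize}

The obstacle created by dependence is the following. A Taylor remainder attached to $X_i$ matters only when the sum lies near the boundary of the rectangle, and this event must be shown to be unlikely \emph{conditionally} on the summands near $i$. We walk away from $i$ until we meet a layer of summands that is small. Deleting this layer barely moves the sum, and it makes everything farther out independent of everything farther in. The number of steps has a geometric tail, so conditioning costs only a constant factor. Stein's method then bounds the error for any set of indices in terms of the errors for its large subsets, and one maximum over all subsets closes the argument.

Section~\ref{sec:results} states the results and compares them with earlier ones, and Section~\ref{sec:discussion} notes their limits. Section~\ref{sec:proof} derives the theorem from Nazarov's inequality and four lemmas. The corollary and the four lemmas are proved in the appendices.

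\subsection{Related work}

For independent summands with non-degenerate covariance, rates near $n^{-1/2}$ were obtained by \citet{FK21} for log-concave laws, and by \citet{Lopes22}, \citet{KR20} and \citet{CCK23} more generally. \citet{AL26} removed the factor $\log n$ for bounded summands. \citet{LM26}, \citet{CCKK26} and \citet{HC26} dispense with non-degeneracy. Their results concern independent summands, and they reach the rate $n^{-1/2}$, up to logarithms, for bounded or light-tailed ones.

For $m$-dependent scalars, the classical references are \citet{Shergin80} and \citet{CS04}. In high dimensions, the rates known before BKR were $n^{-1/6}$ \citep{CCW24} and $n^{-1/4}$ \citep[Theorem~1.4]{FK21}, up to logarithms. Recent work treats martingales \citep{SS26} and physical dependence (arXiv:2612.26982). We know of no proof of \eqref{eq:bkr3} other than that of BKR.

Most of our ingredients are borrowed. Bounding anti-concentration by the unknown approximation error, and then absorbing that error, is a classical device; see \citet{Bolthausen84} and \citet{Goetze91}. Its combination with Gaussian interpolation and mixed smoothing follows \citet{CCK23}. Lemma~\ref{lem:smooth} is a version of the smoothing inequality of \citet[Lemma~11.4]{BR76}. The expansion in Lemma~\ref{lem:stein} is the usual one for local dependence \citep{BKR89}, and the use of entrywise local suprema of derivatives comes from \citet{FK21}.

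The derivative bound in Lemma~\ref{lem:deriv} is not new as a statement. Up to constants, it follows by averaging Lemma~3.1 of \citet{AL26}, which refines estimates of \citet{AHT98}, \citet{FK21} and \citet{CCK23}. We give a different and shorter proof. It represents a smooth function through random thresholds, as \citet{CCKK26} do for logistic smoothing.

The step specific to dependence is Lemma~\ref{lem:cut}. Deleting a neighbouring summand to gain independence is also the starting point of the anti-concentration lemma of BKR, which builds on \citet[Proposition~3.2]{CS04}. BKR control the deletion by smoothing, Taylor expansion and induction. We use a stopping rule instead.

\section{Berry--Esseen bound for \texorpdfstring{$m$}{m}-ring dependent vectors}\label{sec:results}

\subsection{Setting and assumptions}\label{sec:setting}

We write $\|\cdot\|$ for the maximum norm, $[n]=\{1,\dots,n\}$, and $C$ for universal constants that may change from line to line. Let $X_1,\dots,X_n$ be centered random vectors in $\R^p$ with $\E\|X_i\|^3<\infty$. Put $d(i,j)=\min\{|i-j|,n-|i-j|\}$. The sequence is \emph{$m$-ring dependent} if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $d(i,j)>m$ for all $i\in I$ and $j\in J$. This includes ordinary $m$-dependence.

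BKR display this definition for pairs of indices, but their proofs use it for sets, as we do. The version for pairs would not suffice: the products of two out of $k$ independent signs are pairwise independent, and their normalized sum has a non-Gaussian limit.

Let $(Y_1,\dots,Y_n)$ be a centered Gaussian sequence with the same joint covariance, independent of the $X_i$. For $I\subset[n]$, set $X_I=\sum_{i\in I}X_i$ and $Y_I=\sum_{i\in I}Y_i$. Define
\[
\mu(U,V)=\sup_A|\P(U\in A)-\P(V\in A)|,\qquad \mu_I=\mu(X_I,Y_I),
\]
where $A$ ranges over closed hyper-rectangles, possibly unbounded. We assume that there are $\sm,\us>0$ such that, for all $I\subset[n]$,
\begin{align}
\min_{k\in[p]}\Var[X_{I,k}]&\ge\sm^2|I|,\tag{MIN-VAR}\label{minvar}\\
\lambda_{\min}(\Var[X_I])&\ge\us^2|I|.\tag{MIN-EV$_0$}\label{minev}
\end{align}
The first condition is that of BKR. The second is the case of their condition (MIN-EV) in which the conditioning set is empty.

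Put $L_{q,i}=\max_k\E|X_{i,k}|^q$ and $\nu_{q,i}=\E\|X_i\|^q$, and let $\bar L_q$ and $\bar\nu_q$ be their averages over $i\in[n]$. BKR add the corresponding moments of $Y_i$, which only makes these quantities larger. For nonempty $I$ and $\tau>0$, let
\[
\beta_I(\tau)=\frac1{|I|}\sum_{i\in I}\Big(L_{3,i}+\E\big[\|X_i\|^3\ind\{\|X_i\|>\tau\}\big]\Big).
\]

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be $1$-ring dependent and satisfy \eqref{minvar} and \eqref{minev}. Then, for every $\tau>0$,
\[
\mu_{[n]}\le\frac{C\log^{3/2}(ep)}{\sm\sqrt n}\left[\tau+\frac{\beta_{[n]}(\tau)\log(en)}{\us^2}\right].
\]
\end{theorem}

Choosing $\tau$ and forming blocks gives the following bound; see Appendix~\ref{app:cor}. For $m=1$ it is \eqref{eq:ours}.

\begin{corollary}\label{cor:m}
Let $1\le m\le n$, and let $X_1,\dots,X_n$ be $m$-ring dependent and satisfy \eqref{minvar} and \eqref{minev}. Then, for every $q\ge3$,
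\[
\mu_{[n]}\le\frac{C\log^{3/2}(ep)}{\sm\sqrt n}
\left[\frac{m^2\bar L_3\log(en/m)}{\us^2}+\Big(\frac{m^{q-1}\bar\nu_q\log(en/m)}{\us^2}\Big)^{1/(q-2)}\right].
\]
\end{corollary}

\subsection{Comparison with earlier bounds}

Suppose that $pn/m\ge2$, which excludes only degenerate cases with $p=1$ and $n<2m$. Then $\log(ep)\le3\log(pn/m)$. Since also $1/(q-2)\le1$, Corollary~\ref{cor:m} gives
\[
\mu_{[n]}\le\frac{C\log(en/m)}{\sm}\sqrt{\frac{\log(pn/m)}{n}}
\left[\frac{m^2\bar L_3}{\us^2}+\Big(\frac{m^{q-1}\bar\nu_q}{\us^2}\Big)^{1/(q-2)}\right]\log(ep).
\]
For $m=1$, compare this term by term with \eqref{eq:bkr3} and \eqref{eq:bkr4}. Both theorems of BKR follow. The coefficient of $\bar L_3$ is smaller by a factor $\log(ep)$ and $\log^{1/2}(ep)$, respectively, and the term in $\bar L_4$ is absent.

For $m>1$, the same display gives the bounds that BKR's two theorems yield by blocking, which form their Corollary~2.5. One discrepancy should be noted. The first display of that corollary prints the exponent $2/(q-2)$ on $\log(ep)$, where the theorem from which it is deduced has $\max\{2/(q-2),1\}$. The two agree for $q\le4$. For $q>4$ we obtain the exponent of the theorem, and we make no claim about the smaller one.

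Finally, take independent summands whose coordinates have unit variance and are bounded by $b$. Theorem~\ref{thm:main} with $\tau=b$ gives $Cb\,\us^{-2}n^{-1/2}\log^{3/2}(ep)\log(en)$. This is the rate of \citet[Corollary~2.1]{CCK23}, and their Proposition~2.1 shows that the exponent $3/2$ cannot be lowered.

\section{Discussion}\label{sec:discussion}

Like BKR, we assume non-degeneracy for sub-sums, whereas in the independent case it is enough to assume it for the whole sum. We also keep a factor $\log(en)$, which \citet{AL26} removed for bounded independent summands. The stopping argument uses the fact that a sphere in the ring has at most two points, so it does not extend as it stands to general dependency graphs. We do not revisit the bootstrap results of BKR.

\section{Proof techniques}\label{sec:proof}

Throughout this section $m=1$,
\[
R=2\sqrt{\log(ep)},
\]
and $Z$ is a standard Gaussian vector in $\R^p$, independent of everything else. A rectangle $A=\prod_k[a_k,b_k]$ is specified by its endpoints $a_k\in[-\infty,\infty)$ and $b_k\in(-\infty,\infty]$. It is empty if $a_k>b_k$ for some $k$. For $u\in\R$, let $A^u=\prod_k[a_k-u,b_k+u]$.

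\begin{lemma}[\citealp{Nazarov03,CCK17b}]\label{lem:naz}
Let $Y$ be a centered Gaussian vector in $\R^p$ whose coordinates have variance at least $s^2>0$. For every rectangle $A$ and every $u\ge0$,
\[
\P(Y\in A^u\setminus A)\le 2Ru/s.
\]
\end{lemma}

The cited inequality states that $\P(V\le v+u\mathbf 1)-\P(V\le v)\le(\sqrt{2\log k}+2)u/s$ for every centered Gaussian vector $V$ in $\R^k$ with coordinate variances at least $s^2$, and every $v\in\R^k$. The lemma is the case $V=(Y,-Y)$, with infinite endpoints obtained by a limit.

\subsection{Smoothing}

For $\eps,\delta>0$, our test functions are
\[
f_{A,\eps,\delta}(x)=\frac1\eps\int_0^\eps\P(x+\delta Z\in A^u)\,du .
\]
They are smooth, with bounded derivatives of every order.

\begin{lemma}\label{lem:smooth}
Let $S$ be any random vector, let $Y$ be as in Lemma~\ref{lem:naz}, and put $\gamma=2R/s$. If $\eps=R\delta$, then
\[
\mu(S,Y)\le2\sup_A|\E f_{A,\eps,\delta}(S)-\E f_{A,\eps,\delta}(Y)|+6\gamma\eps .
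\]
\end{lemma}

The third derivatives are controlled by the probability of a shell of width $\eps$.

\begin{lemma}\label{lem:deriv}
Let $g=f_{A,\eps,\delta}$, with $\eps,\delta>0$ arbitrary. For $\alpha\in[p]^3$, put
\[
G_\alpha(x)=\sup_{\|y\|\le\delta/R}|\partial_{\alpha_1}\partial_{\alpha_2}\partial_{\alpha_3}g(x+y)|,
\qquad G=\sum_\alpha G_\alpha .
\]
There is a random rectangle $B$ such that, for all $x\in\R^p$,
\[
G(x)\le\frac{CR^2}{\eps\delta^2}\,\P(x\in B^\eps\setminus B).
\]
\end{lemma}

\subsection{From \texorpdfstring{$\mu$}{mu} to conditional anti-concentration}

Fix a nonempty $I\subset[n]$, and write
\[
N=|I|,\qquad S=X_I,\qquad \Sigma=\Var[S],\qquad \gamma=\frac{2R}{\sm\sqrt N},\qquad
\mu^*=\max_{J\subset I,\ |J|\ge N/2}\mu_J .
\]
Call $\tau>0$ \emph{admissible for $I$} if
\begin{equation}\label{eq:adm}
\tau\ge C_0\,\beta_I(\tau)\log(en)/\us^2 .
\end{equation}
Here $C_0\ge12$ is a universal constant to be chosen in Section~\ref{sec:interp}. Until then, no constant $C$ depends on $C_0$.

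Fix an admissible $\tau$ and write $\beta=\beta_I(\tau)$. By $1$-ring dependence and Jensen's inequality, $\Var[S_k]\le3\sum_{i\in I}\E X_{i,k}^2\le3N\beta^{2/3}$ for each coordinate $S_k$ of $S$. Hence $\us^2$ and $\sm^2$ are at most $3\beta^{2/3}$, and \eqref{eq:adm} gives
\begin{equation}\label{eq:tau}
\tau\ge4\beta^{1/3}\ge\max\{\us,\sm\}.
\end{equation}

For $i\in I$ and $r\ge0$, define the layer, the inner sum and the outer sum around $i$ by
\[
V_r=\sum_{j\in I:\,d(i,j)=r}X_j,\qquad U_r=V_0+\dots+V_r,\qquad T_r=S-U_r .
\]
Let $\F_r=\sigma(X_j:j\in I,\ d(i,j)\le r)$. We suppress the dependence on $i$. Each layer has at most two terms, and
\begin{equation}\label{eq:indep}
V_{r+2}\ \text{ and }\ T_{r+1}\ \text{ are each independent of }\F_r .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $i\in I$. Let the random vector $\xi$ and the integrable random variable $W\ge0$ be $\F_3$-measurable. For every rectangle $B$ and every $u\ge\tau$,
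\[
\E\big[W\ind\{S+\xi\in B^u\setminus B\}\big]\le C(\gamma u+\mu^*)\,\E W .
\]
\end{lemma}

\subsection{From conditional anti-concentration to \texorpdfstring{$\mu$}{mu}}\label{sec:interp}

For a smooth function $g$, let
\[
\mathcal S(g)=\E\big[\langle\Sigma,\nabla^2g(S)\rangle-S\cdot\nabla g(S)\big].
\]
Lemmas~\ref{lem:deriv} and~\ref{lem:cut} lead to the following estimate.

\begin{lemma}\label{lem:stein}
If $\eps\ge\tau$ and $\delta\ge7R\tau$, then for every rectangle $A$,
\[
|\mathcal S(f_{A,\eps,\delta})|\le\frac{CN\beta R^2}{\delta^2}\Big(\gamma+\frac{\mu^*}{\eps}\Big).
\]
\end{lemma}

\noindent{\bf Interpolation.}
Take $\delta=7R\tau$, $\eps=R\delta$, $f=f_{A,\eps,\delta}$ and $Y=Y_I$. For $0\le t\le1$, put
\[
c=\sqrt{1-t},\qquad g_t(x)=\E f(cx+\sqrt t\,Y),\qquad \Psi(t)=\E g_t(S).
\]
Then $\Psi$ is continuous, $\Psi(0)=\E f(S)$ and $\Psi(1)=\E f(Y)$. For $0<t<1$, Gaussian integration by parts gives $\Psi'(t)=\mathcal S(g_t)/(2c^2)$.

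By \eqref{minev}, $\sqrt t\,Y$ has the law of the sum of independent centered Gaussian vectors with covariances $tN\us^2I_p$ and $t(\Sigma-N\us^2I_p)$. Call the second vector $Y'$, and absorb the first into the smoothing. With $\delta_t^2=\delta^2+tN\us^2$, this gives
\[
g_t(x)=\E f_{(A-Y')/c,\ \eps/c,\ \delta_t/c}(x).
\]
Apply Lemma~\ref{lem:stein} for each value of $Y'$. The factors $c^2$ cancel, so
\[
|\Psi'(t)|\le\frac{CN\beta R^2}{\delta^2+tN\us^2}\Big(\gamma+\frac{\mu^*}{\eps}\Big).
\]
By \eqref{eq:tau} we have $\delta\ge\us$, so $\log(1+N\us^2/\delta^2)\le\log(en)$. Integrating over $t$, and then using \eqref{eq:adm} and $\eps=7R^2\tau$, we obtain
\[
|\E f(S)-\E f(Y)|\le\frac{CR^2\beta\log(en)}{\us^2}\Big(\gamma+\frac{\mu^*}{\eps}\Big)\le\frac C{C_0}(\gamma\eps+\mu^*).
\]
Now choose $C_0\ge12$ so that the last factor $C/C_0$ is at most $1/8$. Lemma~\ref{lem:smooth} shows that, whenever $\tau$ is admissible for $I$,
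\begin{equation}\label{eq:step}
\mu_I\le\frac{CR^3\tau}{\sm\sqrt{|I|}}+\frac14\max_{J\subset I,\ |J|\ge|I|/2}\mu_J .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Given any $\tau>0$, let $\tau'=\tau+C_0\beta_{[n]}(\tau)\log(en)/\us^2$. For every nonempty $I$, the number $\tau_I=n\tau'/|I|$ is admissible for $I$, because
\[
\beta_I(\tau_I)\le\beta_I(\tau)\le\frac n{|I|}\beta_{[n]}(\tau).
\]
Let $D=\max_I(|I|/n)^{3/2}\mu_I$, the maximum being over nonempty $I\subset[n]$. Apply \eqref{eq:step} with $\tau_I$, multiply by $(|I|/n)^{3/2}$, and maximize over $I$. This gives
\[
D\le\frac{CR^3\tau'}{\sm\sqrt n}+\frac{2^{3/2}}4D .
\]
Since $2^{3/2}<4$ and $\mu_{[n]}\le D\le1$, the theorem follows.\qed

\appendix

\section{Proof of Corollary~\ref{cor:m}}\label{app:cor}

For $m=1$, use $\beta_{[n]}(\tau)\le\bar L_3+\bar\nu_q\tau^{3-q}$ in Theorem~\ref{thm:main}, and take $\tau=(\bar\nu_q\log(en)/\us^2)^{1/(q-2)}$.

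For $m>1$, split $[n]$ into $n'=\lfloor n/m\rfloor\ge n/(2m)$ consecutive blocks, each of length between $m$ and $2m$. Blocks that are not adjacent on the ring are at distance more than $m$, so the block sums are $1$-ring dependent. They satisfy \eqref{minvar} and \eqref{minev} with $m\sm^2$ and $m\us^2$ in place of $\sm^2$ and $\us^2$. By convexity, their average moments are at most $(2m)^3\bar L_3$ and $(2m)^q\bar\nu_q$. Apply the case $m=1$ to the block sums, and note that $2^{q/(q-2)}\le8$.\qed

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Write $\Delta(B)=\P(S\in B)-\P(Y\in B)$ and $\mu=\mu(S,Y)$, and let $\eta$ be the supremum in the statement. If $\theta$ is uniform on $[0,\eps]$ and independent of $Z$, then $|\E\Delta(A^\theta-\delta Z)|\le\eta$ for every $A$. The event $\{\|\delta Z\|\le\eps\}$ has probability $\pi\ge1-pe^{-R^2/2}\ge3/4$.

Fix a rectangle $B$. On this event, the rectangle $B'=A^\theta-\delta Z$ satisfies
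\[
B\subset B'\subset B^{3\eps}\quad\text{if }A=B^\eps,\qquad\qquad
B^{-3\eps}\subset B'\subset B\quad\text{if }A=B^{-2\eps}.
\]
By Lemma~\ref{lem:naz}, $\Delta(B')\ge\Delta(B)-3\gamma\eps$ in the first case and $\Delta(B')\le\Delta(B)+3\gamma\eps$ in the second. Off the event, $|\Delta(B')|\le\mu$. Hence $\pi|\Delta(B)|\le\eta+3\gamma\eps+(1-\pi)\mu$. Take the supremum over $B$ and use $2\pi-1\ge1/2$.\qed

\subsection{Proof of Lemma~\ref{lem:deriv}}

By scaling, we may take $\delta=1$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We replace the tails of $\phi$ beyond $\pm R$ by exponential ones:
\[
\rho(t)=\phi(t)\exp\{(|t|-R)_+^2/2\},\qquad w(t)=\int_t^\infty\rho(s)\,ds .
\]
Then $\log\rho$ is $R$-Lipschitz, and $\int(\rho-\phi)\le2\phi(R)/R\le1/p$. In particular $w\le2$. For $|y|\le1/R$ and $r\in\{0,1,2\}$, we have
\begin{equation}\label{eq:rho}
|\phi^{(r)}(t+y)|\le CR^r\rho(t),\qquad \bar\Phi(t+y)\ge\frac{w(t)}e-\frac1p,\qquad \rho(t)\le Rw(t).
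\end{equation}
The first bound follows from $|\phi^{(r)}(t)|\le(1+|t|)^r\phi(t)\le CR^r\rho(t)$ and $\rho(t+y)\le e\rho(t)$. The second follows from $\bar\Phi\ge w-1/p$ and $w(t+y)\ge w(t)/e$. The third follows by integrating $\rho(t+s)\ge e^{-Rs}\rho(t)$ over $s>0$.

Fix $x$. For $u\in[0,\eps]$, put $t_k=b_k+u-x_k$ and $t_k'=x_k-a_k+u$, and set
\[
\rho_k=\rho(t_k)+\rho(t_k'),\qquad w_k=w(t_k)+w(t_k'),\qquad
\lambda(u)=\sum_k\rho_k,\qquad\Lambda(u)=\sum_kw_k,
\]
with $\rho(\infty)=w(\infty)=0$. Then $-\Lambda'=\lambda\le R\Lambda$.

Let $h_u(y)=\P(x+y+Z\in A^u)$. If $A^u$ is empty, then $h_u=0$. Otherwise $h_u(y)=\prod_k\psi_k(y_k)$, where $\psi_k(z)=1-\bar\Phi(t_k-z)-\bar\Phi(t_k'+z)$. For $|z|\le1/R$, \eqref{eq:rho} gives
\[
|\psi_k^{(r)}(z)|\le CR^{r-1}\rho_k\quad(r=1,2,3),\qquad 0\le\psi_k(z)\le\exp(2/p-w_k/e).
\]
Since $w_k\le4$, the product of all but at most three of the $\psi_k$ is at most $Ce^{-\Lambda/e}$. Sort the $\alpha\in[p]^3$ by whether they have one, two or three distinct entries. This gives
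\begin{align*}
\sum_\alpha\sup_{\|y\|\le1/R}|\partial_{\alpha_1}\partial_{\alpha_2}\partial_{\alpha_3}h_u(y)|
&\le C(R^2\lambda+R\lambda^2+\lambda^3)e^{-\Lambda/e}\\
&\le CR^2\lambda(1+\Lambda+\Lambda^2)e^{-\Lambda/e}
\le CR^2\frac{d}{du}e^{-\Lambda(u)/4}.
\end{align*}
Averaging over $u$, we get $G(x)\le CR^2\eps^{-1}\big(e^{-\Lambda(\eps)/4}-e^{-\Lambda(0)/4}\big)$.

The function $e^{-w(t)/4}$ is continuous and increases to $1$, so it is the distribution function of a random variable with values in $[-\infty,\infty)$. Take $2p$ independent copies $\zeta_k,\zeta_k'$ of this variable, and let $B=\prod_k[a_k+\zeta_k',\,b_k-\zeta_k]$. The law of $B$ does not depend on $x$, and
\[
\P(x\in B^u)=\prod_k\P(\zeta_k\le t_k)\,\P(\zeta_k'\le t_k')=e^{-\Lambda(u)/4}.
\]
The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}

\noindent{\bf Choosing the layers.}
By \eqref{eq:tau}, $\sum_{j\in I}\P(\|X_j\|>\tau)\le N\beta/\tau^3\le N/64$. So at most $N/16$ indices $j\in I$ have $\P(\|X_j\|>\tau)>1/4$. There are at least $N/8-3$ odd integers $r\ge5$ with $2r+1\le N/2$. Discard each $r$ whose layer contains one of these indices. There remain $r_1<\dots<r_K$, with $K\ge N/16-3$ (possibly $K=0$), and each satisfies $\P(\|V_{r_s}\|>2\tau)\le1/2$.

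Let $E_s$ be the event that $\|V_{r_1}\|,\dots,\|V_{r_s}\|$ all exceed $2\tau$, and let $E_0$ be the sure event. Both $W$ and $E_{s-1}$ are $\F_{r_s-2}$-measurable. By \eqref{eq:indep},
\[
\E[W\ind_{E_s}]\le2^{-s}\,\E W\qquad(0\le s\le K).
\]

\noindent{\bf Cutting at the first small layer.}
Fix $s\in[K]$ and write $r=r_s$. On $E_{s-1}\setminus E_s$ we have $\|V_r\|\le2\tau$. Since $S=T_r+V_r+U_{r-1}$, on this event $S+\xi\in B^u\setminus B$ implies
\begin{equation}\label{eq:shell}
T_r+(U_{r-1}+\xi)\in B^{u+2\tau}\setminus B^{-2\tau}.
\end{equation}
The quantities $W$, $E_{s-1}$ and $U_{r-1}+\xi$ are $\F_{r-1}$-measurable, and $T_r$ is independent of $\F_{r-1}$. Moreover $T_r=X_J$ for a set $J\subset I$ with $|J|\ge N-(2r+1)\ge N/2$. Compare $X_J$ with $Y_J$ on the two rectangles, and apply Lemma~\ref{lem:naz} to $Y_J$. The conditional probability of \eqref{eq:shell} given $\F_{r-1}$ is then at most $\sqrt2\gamma(u+4\tau)+2\mu^*$.

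Sum over $s$ and add the contribution of $E_K$:
\[
\E\big[W\ind\{S+\xi\in B^u\setminus B\}\big]
\le\Big(\big(\sqrt2\gamma(u+4\tau)+2\mu^*\big)\sum_{s\ge1}2^{1-s}+2^{-K}\Big)\E W .
\]
Since $u\ge\tau\ge\sm$, we have $2^{-K}\le8\cdot2^{-N/16}\le C/\sqrt N\le C\gamma u$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:stein}}

Let $g=f_{A,\eps,\delta}$ and $H=R^2\delta^{-2}(\gamma+\mu^*/\eps)$. Take the rectangle $B$ of Lemma~\ref{lem:deriv} independent of the data, and apply Lemma~\ref{lem:cut} for each value of $B$. Since $S-T_3$ is $\F_3$-measurable, we obtain
\begin{equation}\label{eq:WG}
\E[W\,G(T_3+\xi)]\le CH\,\E W
\end{equation}
for each $i\in I$ and all $\F_3$-measurable $\xi$ and $W\ge0$.

Let $\tilde X$ be a copy of the whole sequence $X$, and let $\theta,\theta'$ be uniform on $[0,1]$, with $X,\tilde X,\theta,\theta'$ independent. By conditioning, \eqref{eq:WG} remains true when $W$ and $\xi$ also depend on $(\tilde X,\theta,\theta')$.

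\medskip
\noindent{\bf Expansion.}
By \eqref{eq:indep}, $X_i$ is independent of $T_1$. Hence $\Sigma=\sum_{i\in I}\E[X_iU_1^\top]$, and
\[
\E[X_i\cdot\nabla g(S)]=\E[X_i\cdot(\nabla g(S)-\nabla g(T_1))]=\E\,\nabla^2g(S-\theta U_1)[X_i,U_1].
\]
Writing $\tilde U_1$ for the analogue of $U_1$ built from $\tilde X$, we get
\[
\mathcal S(g)=\sum_{i\in I}\Big(\E\,\nabla^2g(S)[\tilde X_i,\tilde U_1]-\E\,\nabla^2g(S-\theta U_1)[X_i,U_1]\Big).
\]
The two expectations become equal when the argument of $\nabla^2g$ is replaced by $T_2$, because $T_2$ is independent of $(X_i,U_1)$. With $U=U_2-\theta U_1$, the $i$th term therefore equals
\[
\E\,\nabla^3g(T_2+\theta'U_2)[\tilde X_i,\tilde U_1,U_2]-\E\,\nabla^3g(T_2+\theta'U)[X_i,U_1,U].
\]

\noindent{\bf Bounding the remainder.}
Since $T_2=T_3+V_3$, both terms have the form $\E\,\nabla^3g(T_3+\xi_0)[\xi_1,\xi_2,\xi_3]$. Each of $\xi_0,\dots,\xi_3$ is a combination, with coefficients in $[0,1]$, of at most seven members of the family
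\[
\{X_j,\tilde X_j: j\in I,\ d(i,j)\le3\}.
\]
The vectors $\xi_1,\xi_2,\xi_3$ depend only on $\F_2$, $\tilde X$ and $\theta$, so they are jointly independent of $T_3$. Let $M$ be the largest norm of a member of the family. Below, sums over $j$ run over $j\in I$ with $d(i,j)\le3$.

On $\{M\le\tau\}$ we have $\|\xi_0\|\le7\tau\le\delta/R$. By independence, H\"older's inequality and \eqref{eq:WG} with $W=1$, this event contributes at most
\[
\sum_\alpha\E G_\alpha(T_3)\;\E|\xi_{1,\alpha_1}\xi_{2,\alpha_2}\xi_{3,\alpha_3}|\le CH\sum_jL_{3,j}.
\]
By \eqref{eq:WG} with $W=M^3\ind\{M>\tau\}$, the event $\{M>\tau\}$ contributes at most
\[
7^3\,\E\big[M^3\ind\{M>\tau\}\,G(T_3+\xi_0)\big]\le CH\sum_j\E\big[\|X_j\|^3\ind\{\|X_j\|>\tau\}\big].
\]
When we sum over $i\in I$, each $j$ is counted at most seven times. Thus $|\mathcal S(g)|\le CHN\beta$.\qed

\end{document}
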